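\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Os}{O_{*}}

\begin{document}
\title{A short proof of the rates of convergence for the online estimation of the asymptotic variance of averaged stochastic gradient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic variance of an averaged stochastic gradient algorithm can be estimated online from the iterates alone. Godichon-Baggioni introduced such an estimator in separable Hilbert spaces and gave its almost sure and quadratic mean rates of convergence. We give a short, self-contained proof of both rates under the same assumptions. A one-step identity turns the error into a martingale, a telescoping sum and a remainder, and one elementary moment lemma gives the order of all the processes involved. No earlier convergence result for the algorithm is used. The proof also yields the $L^{p}$ rates for every $p$.
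\end{abstract}

\section{Introduction}

Many statistical problems with large samples of high dimensional or functional data amount to estimating
\[
m:=\arg\min_{h\in H}\E\left[g(X,h)\right],
\]
where $H$ is a separable Hilbert space. The stochastic gradient algorithm \citep{RM} and its averaged version \citep{Ru,PJ} do this without storing the data. The averaged estimate is asymptotically normal, so that confidence regions can be built once its asymptotic variance $\Sigma$ has been estimated.

\medskip

Modifying an estimator of \citet{GP}, \citet{GB17} defined a recursive estimator $\Sigma_{n}$ of $\Sigma$. The main result of that paper, its Theorem 4.1, gives the almost sure and quadratic mean rates of $\Sigma_{n}$ for a locally strongly convex objective (we refer throughout to the arXiv version). The proof given there is the only one we know. It starts from the rates for the two algorithms established in \citet{GB16}, introduces an auxiliary estimator, expands the tensor square of an exponentially weighted martingale, and bounds the resulting multiple sums one by one. It is written out for the quadratic mean, the almost sure case being described as analogous.

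\medskip

The proof below expands no such sum. The estimator is a weighted mean of operators $n^{-s}W_{n}\otimes W_{n}$. We add to $W_{n}$ a correction which makes it an autoregressive sequence $Z_{n}$, and we square \emph{one step} of this autoregression. With $Q_{n}:=Z_{n}\otimes Z_{n}$, this gives
\[
n^{-s}W_{n}\otimes W_{n}-\Sigma=Q_{n}-\E\left[Q_{n+1}\,|\,\mathcal{F}_{n}\right]+\text{a term of order }n^{(s-1)/2}.
\]
Summing yields a maximal inequality in every $L^{p}$, which contains both rates. When the gradient has only four moments, the same inequality is applied to a truncated algorithm. The only martingale theorem needed is Doob's inequality.

\medskip

The ingredients have classical antecedents. The correction comes from the linearization used in \citet{PJ}, \citet{Pe} and \citet{GB17}. Absorbing it into the process is in the spirit of the decomposition of \citet{Go} and of perturbed test functions \citep{KY}. The displayed identity is an approximate Poisson equation, as used for weighted empirical measures by \citet{LP}, and similar telescoping appears in quadratic strong laws for martingales (see \citealp{BCF}). The moment lemma is a variant of the usual recursions (see \citealp{MB}). The idea of compensating for the lack of global strong convexity by bounding the probability of leaving a growing ball comes from \citet{CCG} and \citet{GB16}.

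\medskip

Section \ref{s:ass} lists the assumptions and Section \ref{s:alg} defines the algorithms. The estimator and the theorem are presented in Section \ref{s:var}. Section \ref{s:proofs} contains the proof, and two elementary lemmas are proved in the Appendix.

\section{Assumptions}\label{s:ass}

Let $\mathcal{S}(H)$ be the Hilbert space of Hilbert--Schmidt operators on $H$, with norm $\|\cdot\|_{F}$. We write $h\otimes h'$ for the operator $\langle h,\cdot\rangle h'$, whose norm is $\|h\|\|h'\|$, and $h^{\otimes2}:=h\otimes h$. The function $G(h):=\E[g(X,h)]$ is supposed convex, and the assumptions are those of \citet{GB17}, with the same labels.
\begin{itemize}
\item[\textbf{(A1)}] The gradient $\nabla_{h}g$ exists almost everywhere, $G$ is differentiable, and $\nabla G(m)=0$.
\item[\textbf{(A2)}] $G$ is twice continuously differentiable almost everywhere, and its Hessian $\Gamma_{h}$ is bounded in operator norm on each ball centered at $m$.
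\item[\textbf{(A3)}] The lower limit $\lambda_{\min}$ of the eigenvalues of $\Gamma_{m}$ is positive. For $h$ in a neighborhood of $m$, $\Gamma_{h}$ has an orthonormal eigenbasis and its eigenvalues are at least $\lambda_{\min}/2$.
\item[\textbf{(A4)}] In a neighborhood of $m$, $\|\nabla G(h)-\Gamma_{m}(h-m)\|\le C\|h-m\|^{2}$.
\item[\textbf{(A5)}] A bound $\E\|\nabla_{h}g(X,h)\|^{2q}\le L_{q}\left(1+\|h-m\|^{2q}\right)$ holds on $H$: \textbf{(a)} for $q=1$; \textbf{(a')} for $q=2$; \textbf{(b)} for every positive integer $q$.
\item[\textbf{(A6b)}] In a neighborhood of $m$, the function $\varphi(h):=\E\left[\nabla_{h}g(X,h)^{\otimes2}\right]$ satisfies $\|\varphi(h)-\varphi(m)\|_{F}\le C\|h-m\|$.
\end{itemize}
As in that paper, it is understood that $\E[\nabla_{h}g(X,h)]=\nabla G(h)$. By \textbf{(A2)} and \textbf{(A3)}, the operator $\Gamma:=\Gamma_{m}$ is self-adjoint and bounded, with a bounded inverse. The letters $c,C,C_{p}$ denote positive constants which do not depend on $n$ and may change from line to line.

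\section{The stochastic gradient algorithm and its averaged version}\label{s:alg}

Let $X_{1},X_{2},\dots$ be independent copies of $X$, and let $m_{1}$ be bounded and independent of $(X_{n})_{n\ge2}$. The two algorithms are
\begin{equation}\label{sgd}
m_{n+1}=m_{n}-\gamma_{n}\nabla_{h}g(X_{n+1},m_{n}),\qquad \overline{m}_{n}=\frac1n\sum_{k=1}^{n}m_{k},
\end{equation}
where $\gamma_{n}:=c_{\gamma}n^{-\alpha}$, $c_{\gamma}>0$ and $1/2<\alpha<1$. We set $\mathcal{F}_{n}:=\sigma(m_{1},X_{1},\dots,X_{n})$ and $\E_{n}:=\E[\,\cdot\,|\mathcal{F}_{n}]$. The operator to be estimated is
\[
\Sigma:=\Gamma^{-1}\varphi(m)\Gamma^{-1}\in\mathcal{S}(H).
\]
It is the variance of the Gaussian limit of $\sqrt{n}(\overline{m}_{n}-m)$ \citep[Theorem 3.2]{GB17}, a fact which we do not use.

\section{Recursive estimation of the asymptotic variance}\label{s:var}

\subsection{Some existing estimators}

The estimator of \citet{Pe} converges at a logarithmic rate. That of \citet{GP} has a polynomial rate in probability, in finite dimension. Plug-in and batch-means estimators have been studied by \citet{CLTZ}, \citet{ZCW} and \citet{Ji}. For strongly convex objectives on $\mathbb{R}^{d}$, the debiased estimator of \citet{We} has a mean squared error of order $n^{\alpha-1}\ln n$, which is smaller than the one below. These results concern other estimators under other assumptions, and they do not imply Theorem \ref{main}.

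\subsection{The recursive estimate and its rates of convergence}

Fix parameters
\[
\frac{1+\alpha}{2}<s<1,\qquad \mu\ge0,\qquad \frac s2<\delta<\frac{1+s}{2},
\]
and let $w_{n}:=n^{\mu/2}\exp\left(\frac{n^{1-s}}{2(1-s)}\right)$. The estimator defined by equation (12) of \citet{GB17} is
\begin{equation}\label{est}
\Sigma_{n}:=\frac{1-\delta}{n^{1-\delta}}\sum_{k=1}^{n}k^{-\delta-s}\,W_{k}^{\otimes2},\qquad\text{where}\qquad W_{k}:=\frac{1}{w_{k}}\sum_{j=1}^{k}w_{j}\left(m_{j}-\overline{m}_{j}\right).
\end{equation}

\begin{theo}[\citealp{GB17}]\label{main}
Under \textbf{(A1)} to \textbf{(A5a')} and \textbf{(A6b)}, for every $\eta>0$,
\begin{equation}\label{as}
\|\Sigma_{n}-\Sigma\|_{F}^{2}=o\left(\frac{(\ln n)^{\eta}}{n^{1-s}}\right)\quad a.s.
\end{equation}
If \textbf{(A5b)} also holds, then $\E\|\Sigma_{n}-\Sigma\|_{F}^{2}\le C/n^{1-s}$ for all $n\ge1$.
\end{theo}

\begin{rmq}
The proof gives a little more. Under \textbf{(A5b)}, it shows that $\E\|\Sigma_{n}-\Sigma\|_{F}^{2p}\le C_{p}/n^{p(1-s)}$ for every $p\ge1$. The condition $\delta>s/2$ is never used.
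\end{rmq}

\section{Proofs}\label{s:proofs}

\subsection{Two lemmas and a maximal inequality}

For random variables $x_{n}$ with values in $\mathbb{R}$, $H$ or $\mathcal{S}(H)$, write
\[
x_{n}=\Os(n^{b})\qquad\text{if}\qquad \sup_{n\ge1}\E\|n^{-b}x_{n}\|^{p}<\infty\quad\text{for every }p\ge1.
\]
By the inequalities of Minkowski, H\"older and Jensen, this symbol behaves like the usual $O$ under sums, products and tensor products, and it is preserved by conditional expectation. Moreover, if $x_{n}=\Os(n^{b})$ with $b>-1$, then $\sum_{k\le n}\|x_{k}\|=\Os(n^{b+1})$.

The two following lemmas are proved in the Appendix. The first one puts the assumptions in global form.

\begin{lem}\label{global}
Under \textbf{(A1)} to \textbf{(A5a)} and \textbf{(A6b)}, there are $C,\lambda>0$ such that for all $u\in H$,
\begin{gather}
\|\nabla G(m+u)-\Gamma u\|\le C\|u\|^{2},\qquad \|\varphi(m+u)-\varphi(m)\|_{F}\le C\|u\|(1+\|u\|),\label{smooth}\\
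\langle u,\nabla G(m+u)\rangle\ge\lambda\|u\|\min(\|u\|,1).\label{drift}
\end{gather}
\end{lem}

The second one says that a random walk with steps of size $n^{b}$ and memory of length $n^{a}$ has size $n^{b+a/2}$. It rests on the inequality
\begin{equation}\label{taylor}
\|x+y\|^{2p}\le\|x\|^{2p}+2p\|x\|^{2p-2}\langle x,y\rangle+C_{p}\left(\|x\|^{2p-2}\|y\|^{2}+\|y\|^{2p}\right),
\end{equation}
which holds in any Hilbert space, for every integer $p\ge1$, by Taylor's formula.

\begin{lem}\label{moment}
Let $(x_{n})$ be an adapted sequence in a separable Hilbert space, with $x_{1}$ bounded and
\[
x_{n+1}=r_{n}x_{n}+n^{b}d_{n+1},
\]
where $r_{n}\in[0,1]$ is deterministic. Suppose either that $0<a<1$ and $r_{n}\le1-cn^{-a}$, or that $a=1$ and $b>-1/2$. Suppose also that, for every integer $p\ge1$,
\[
\E_{n}\|d_{n+1}\|^{2p}=\Os\big(n^{a(p-1)}\big)\qquad\text{and}\qquad\langle x_{n},\E_{n}d_{n+1}\rangle\le\|x_{n}\|\,\Os\big(n^{-a/2}\big).
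\]
Then $x_{n}=\Os(n^{b+a/2})$.
\end{lem}

To treat both parts of the theorem at once, we leave room for a truncation of the gradient. Consider any adapted sequence
\[
m_{n+1}=m_{n}-\gamma_{n}U_{n+1}
\]
with $m_{1}$ bounded. Put $u_{n}:=m_{n}-m$ and $\ell_{n}:=1+\|u_{n}\|$, and suppose that
\begin{align}
\|\E_{n}U_{n+1}-\nabla G(m_{n})\|&\le Cn^{-1/2}\ell_{n},\tag{B1}\label{B1}\\
\|\E_{n}[U_{n+1}^{\otimes2}]-\varphi(m_{n})\|_{F}&\le Cn^{-1/2}\ell_{n}^{2},\tag{B2}\label{B2}\\
\E_{n}\|U_{n+1}\|^{2p}&\le C_{p}n^{\alpha(p-1)}\ell_{n}^{2p}\qquad\text{for every integer }p\ge1.\tag{B3}\label{B3}
\end{align}
Define $\overline{m}_{n}$, $W_{n}$ and $\Sigma_{n}$ from this sequence as before.

\begin{prop}\label{max}
Suppose \textbf{(A1)} to \textbf{(A5a)}, \textbf{(A6b)} and \eqref{B1} to \eqref{B3} hold, and let $\kappa:=\frac{1+s}{2}-\delta>0$. Then
\begin{equation}\label{maxineq}
\max_{k\le n}\,k^{1-\delta}\|\Sigma_{k}-\Sigma\|_{F}=\Os(n^{\kappa}),
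\end{equation}
and \eqref{as} holds for every $\eta>0$.
\end{prop}

\subsection{Some decompositions of the algorithms}

We work here under the assumptions of Proposition \ref{max}.

\subsubsection{The Robbins--Monro algorithm}

Apply \eqref{taylor} to $u_{n+1}=u_{n}-\gamma_{n}U_{n+1}$. Since $\langle u_{n},\nabla G(m_{n})\rangle\ge0$, conditions \eqref{B1} and \eqref{B3} give
\[
1+\E\|u_{n+1}\|^{2p}\le\left(1+C_{p}n^{-\alpha-1/2}\right)\left(1+\E\|u_{n}\|^{2p}\right).
\]
As $\alpha>1/2$, it follows that $u_{n}=\Os(1)$.

Now let $a:=\min(2\alpha-\frac12,\,2s-1)$, which lies in $(\alpha,1)$, and $c_{0}:=\min(1,\lambda c_{\gamma})$. Write
\[
u_{n+1}=(1-c_{0}n^{-a})u_{n}+n^{-\alpha}d_{n+1},\qquad d_{n+1}:=c_{0}n^{\alpha-a}u_{n}-c_{\gamma}U_{n+1}.
\]
By \eqref{B3}, $\E_{n}\|d_{n+1}\|^{2p}=\Os(n^{\alpha(p-1)})$. Let $\theta_{n}:=n^{\alpha-a}\|u_{n}\|$. For every $q\ge1$ we have $\theta_{n}-\min(\|u_{n}\|,1)\le\theta_{n}^{q}$, because the left-hand side is nonpositive when $\theta_{n}\le1$. Choosing $q$ with $q(a-\alpha)\ge1/2$, we obtain from \eqref{drift} and \eqref{B1}
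\[
\langle u_{n},\E_{n}d_{n+1}\rangle\le\|u_{n}\|\left(c_{0}\theta_{n}^{q}+Cn^{-1/2}\ell_{n}\right)=\|u_{n}\|\,\Os(n^{-1/2}).
\]
Lemma \ref{moment} with $b=-\alpha$ gives $u_{n}=\Os(n^{a/2-\alpha})$. By the choice of $a$,
\begin{equation}\label{rate}
u_{n}=\Os(n^{-1/4})\qquad\text{and}\qquad\gamma_{n}^{-1}u_{n}=\Os(n^{s-1/2}).
\end{equation}

\begin{lem}\label{noise}
Every sequence of the form $e_{n+1}=u_{n}-\Gamma^{-1}U_{n+1}+\Os(n^{-1/2})$ satisfies, for every integer $p\ge1$,
\[
\E_{n}e_{n+1}=\Os(n^{-1/2}),\qquad \E_{n}[e_{n+1}^{\otimes2}]=\Sigma+\Os(n^{-1/4}),\qquad \E_{n}\|e_{n+1}\|^{2p}=\Os(n^{\alpha(p-1)}).
\]
\end{lem}

\begin{proof}
By \eqref{B1}, \eqref{B2}, \eqref{smooth} and \eqref{rate},
\[
\E_{n}U_{n+1}=\Gamma u_{n}+\Os(n^{-1/2}),\qquad\E_{n}[U_{n+1}^{\otimes2}]=\varphi(m)+\Os(n^{-1/4}).
\]
The first claim follows. For the other two, write $e_{n+1}=-\Gamma^{-1}U_{n+1}+\Os(n^{-1/4})$ and use \eqref{B3}. The cross terms in $\E_{n}[e_{n+1}^{\otimes2}]$ are $\Os(n^{-1/4})$ by the conditional Cauchy--Schwarz inequality, since $\E_{n}\|U_{n+1}\|^{2}=\Os(1)$.
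\end{proof}

\subsubsection{The averaged algorithm}

With the convention $\gamma_{0}^{-1}:=0$, define the correction
\[
t_{n}:=\gamma_{n-1}^{-1}\Gamma^{-1}u_{n}-u_{n}.
\]
By \eqref{rate}, $t_{n}=\Os(n^{s-1/2})$. The recursion for $u_{n}$ gives
\begin{equation}\label{corr}
e_{n+1}:=u_{n+1}+t_{n+1}-t_{n}=u_{n}-\Gamma^{-1}U_{n+1}+\left(\gamma_{n}^{-1}-\gamma_{n-1}^{-1}\right)\Gamma^{-1}u_{n}.
\end{equation}
Since $0\le\gamma_{n}^{-1}-\gamma_{n-1}^{-1}\le\gamma_{n}^{-1}/n$, the last term is $\Os(n^{s-3/2})$, so Lemma \ref{noise} applies to $e_{n+1}$.

The sequence $x_{n}:=u_{1}+\dots+u_{n}+t_{n}$ satisfies $x_{n+1}=x_{n}+e_{n+1}$. Lemma \ref{moment} with $a=1$ and $b=0$ gives $x_{n}=\Os(n^{1/2})$, whence
\begin{equation}\label{avg}
\overline{m}_{n}-m=\frac{x_{n}-t_{n}}{n}=\Os(n^{-1/2}).
\end{equation}

\subsubsection{The recursive estimator of the asymptotic variance}

Let $\rho_{n}:=w_{n}/w_{n+1}$, so that $W_{n+1}=\rho_{n}W_{n}+m_{n+1}-\overline{m}_{n+1}$. Since $-\ln\rho_{n}^{2}=\int_{n}^{n+1}(x^{-s}+\mu/x)\,dx$ and $2s>1$,
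\begin{equation}\label{rho}
\rho_{n}\le1-cn^{-s}\qquad\text{and}\qquad1-\rho_{n}^{2}=n^{-s}+O(n^{-1}).
\end{equation}
Set $Z_{n}:=W_{n}+t_{n}$. By \eqref{corr},
\begin{equation}\label{ar}
Z_{n+1}=\rho_{n}Z_{n}+f_{n+1},\qquad f_{n+1}:=e_{n+1}+(1-\rho_{n})t_{n}-(\overline{m}_{n+1}-m).
\end{equation}
By \eqref{avg} and \eqref{rho}, $f_{n+1}=e_{n+1}+\Os(n^{-1/2})$, so Lemma \ref{noise} applies to $f_{n+1}$ too. Lemma \ref{moment} with $a=s$ and $b=0$ then gives $Z_{n}=\Os(n^{s/2})$.

Let $Q_{n}:=Z_{n}^{\otimes2}=\Os(n^{s})$. Squaring \eqref{ar},
\begin{equation}\label{square}
Q_{n+1}=\rho_{n}^{2}Q_{n}+\rho_{n}\left(Z_{n}\otimes f_{n+1}+f_{n+1}\otimes Z_{n}\right)+f_{n+1}^{\otimes2}.
\end{equation}
Take conditional expectations and use \eqref{rho} and Lemma \ref{noise}:
\[
\E_{n}Q_{n+1}=Q_{n}-n^{-s}Q_{n}+\Os(n^{s-1})+\Os(n^{(s-1)/2})+\Sigma+\Os(n^{-1/4}).
\]
As $1/2<s<1$, all three errors are $\Os(n^{(s-1)/2})$. So is
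\[
n^{-s}\left(Q_{n}-W_{n}^{\otimes2}\right)=n^{-s}\left(Z_{n}\otimes t_{n}+t_{n}\otimes Z_{n}-t_{n}^{\otimes2}\right).
\]
We have obtained the identity announced in the introduction:
\begin{equation}\label{key}
n^{-s}W_{n}^{\otimes2}-\Sigma=Q_{n}-\E_{n}Q_{n+1}+\Os\big(n^{(s-1)/2}\big).
\end{equation}

\subsection{Proof of Proposition \ref{max}}

Let $J_{n}:=n^{-\delta}Q_{n}$, and define a martingale in $\mathcal{S}(H)$ by $M_{1}:=0$ and
\[
M_{n+1}:=M_{n}+n^{-\delta}\left(Q_{n+1}-\E_{n}Q_{n+1}\right).
\]
Multiply \eqref{key} by $n^{-\delta}$. Since $n^{-\delta}Q_{n+1}=J_{n+1}+\Os(n^{s-1-\delta})$, we get
\[
n^{-\delta-s}W_{n}^{\otimes2}-n^{-\delta}\Sigma=J_{n}-J_{n+1}+M_{n+1}-M_{n}+R_{n},\qquad R_{n}=\Os(n^{\kappa-1}).
\]
Summing and using \eqref{est},
\[
\frac{n^{1-\delta}}{1-\delta}\left(\Sigma_{n}-\Sigma\right)=J_{1}-J_{n+1}+M_{n+1}+\sum_{k=1}^{n}R_{k}+\left(\sum_{k=1}^{n}k^{-\delta}-\frac{n^{1-\delta}}{1-\delta}\right)\Sigma.
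\]
To prove \eqref{maxineq}, we check that the running maximum of the norm of each term on the right is $\Os(n^{\kappa})$.

\medskip

\noindent\textbf{Bounding the remainders.} The last term is deterministic and $O(1+n^{-\delta})=O(n^{\kappa})$. Since $\kappa>0$, we have $\sum_{k\le n}\|R_{k}\|_{F}=\Os(n^{\kappa})$. Finally, for all $p>2/(1-s)$,
\[
\E\sup_{k\ge1}\|k^{-\kappa}J_{k}\|_{F}^{p}\le C_{p}\sum_{k\ge1}k^{-p(1-s)/2}<\infty.
\]

\medskip

\noindent\textbf{Bounding the martingale.} By \eqref{square}, Lemma \ref{noise} and $\alpha<s$,
\[
\E_{n}\|Q_{n+1}-\E_{n}Q_{n+1}\|_{F}^{2p}\le C_{p}\left(\|Z_{n}\|^{2p}\,\E_{n}\|f_{n+1}\|^{2p}+\E_{n}\|f_{n+1}\|^{4p}\right)=\Os\big(n^{sp+\alpha(p-1)}\big).
\]
Thus Lemma \ref{moment} applies to $(M_{n})$ with $a=1$, $b=s/2-\delta>-1/2$ and $d_{n+1}=n^{-s/2}(Q_{n+1}-\E_{n}Q_{n+1})$. It gives $M_{n}=\Os(n^{\kappa})$. Doob's inequality for the submartingale $\|M_{n}\|_{F}$, namely
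\[
\E\max_{k\le n}\|M_{k}\|_{F}^{p}\le\left(\frac{p}{p-1}\right)^{p}\E\|M_{n}\|_{F}^{p}\qquad(p>1),
\]
completes the proof of \eqref{maxineq}.

\medskip

\noindent\textbf{The almost sure rate.} By \eqref{maxineq}, the variables $Y_{i}:=2^{-i\kappa}\max_{k\le2^{i}}k^{1-\delta}\|\Sigma_{k}-\Sigma\|_{F}$, $i\ge1$, are bounded in every $L^{p}$. Given $\eta>0$, take an integer $p>1/\eta$. Then $\E\sum_{i}(Y_{i}^{2}/i^{\eta})^{p}<\infty$, so $Y_{i}^{2}=o(i^{\eta})$ almost surely. For $2^{i-1}<n\le2^{i}$,
\[
n^{1-s}\|\Sigma_{n}-\Sigma\|_{F}^{2}\le4^{\kappa}Y_{i}^{2}\qquad\text{and}\qquad i\le1+\log_{2}n,
\]
which proves \eqref{as}. \qed

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Rate in quadratic mean.} Take $U_{n+1}=\nabla_{h}g(X_{n+1},m_{n})$. The left-hand sides of \eqref{B1} and \eqref{B2} vanish, and \textbf{(A5b)} implies \eqref{B3}. Hence \eqref{maxineq} gives $\Sigma_{n}-\Sigma=\Os(n^{(s-1)/2})$.

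\medskip

\noindent\textbf{Almost sure rate.} We no longer assume \textbf{(A5b)}. Fix $K\ge1$, let $T_{n}:=Kn^{\alpha/2}$, and define a truncated algorithm by $m_{1}':=m_{1}$ and $m_{n+1}':=m_{n}'-\gamma_{n}U_{n+1}$, where
\[
U_{n+1}:=\nabla_{h}g(X_{n+1},m_{n}')\,\mathbf{1}_{\{N_{n+1}\le T_{n}\}},\qquad N_{n+1}:=\frac{\|\nabla_{h}g(X_{n+1},m_{n}')\|}{1+\|m_{n}'-m\|}.
\]
By \textbf{(A5a)} and \textbf{(A5a')}, $\E_{n}N_{n+1}^{2}\le L_{1}$ and $\E_{n}N_{n+1}^{4}\le L_{2}$. Therefore, for $p\ge1$ and $j\in\{0,1,2\}$,
\[
\E_{n}\left[N_{n+1}^{2p}\mathbf{1}_{\{N_{n+1}\le T_{n}\}}\right]\le L_{1}T_{n}^{2p-2},\qquad\E_{n}\left[N_{n+1}^{j}\mathbf{1}_{\{N_{n+1}>T_{n}\}}\right]\le L_{2}T_{n}^{j-4}.
\]
The first bound gives \eqref{B3} for $(m_{n}')$. The second one, with $j=1$ and $j=2$, gives \eqref{B1} and \eqref{B2}, because $T_{n}^{-3}\le T_{n}^{-2}\le n^{-1/2}$. By Proposition \ref{max}, the estimator built from $(m_{n}')$ satisfies \eqref{as}.

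If no truncation ever occurs, $(m_{n}')$ coincides with the algorithm \eqref{sgd}. By the second bound with $j=0$, the probability that the rate \eqref{as} fails for \eqref{sgd} is thus at most
\[
\sum_{n\ge1}\mathbb{P}\left(N_{n+1}>T_{n}\right)\le\frac{L_{2}}{K^{4}}\sum_{n\ge1}n^{-2\alpha}.
\]
The series converges and $K$ is arbitrary, so this probability is zero. \qed

\appendix

\section{Proof of Lemma \ref{global}}

For small $u$, the inequalities \eqref{smooth} follow from \textbf{(A4)} and \textbf{(A6b)}. For $\|u\|$ bounded away from zero, they follow from \textbf{(A5a)}, which bounds both $\|\nabla G(m+u)\|^{2}$ and $\|\varphi(m+u)\|_{F}$ by $L_{1}(1+\|u\|^{2})$.

For a unit vector $v$, let $\psi(t):=\langle v,\nabla G(m+tv)\rangle$. By \textbf{(A3)} and \textbf{(A4)}, there is $r\in(0,1]$, independent of $v$, such that $\psi(t)\ge\lambda_{\min}t/4$ on $[0,r]$. Since $G$ is convex, $\psi$ is nondecreasing. Hence $\psi(t)\ge(\lambda_{\min}r/4)\min(t,1)$ for all $t\ge0$, which is \eqref{drift}. \qed

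\section{Proof of Lemma \ref{moment}}

Fix an integer $p\ge1$. Let $\sigma_{n}:=n^{b+a/2}$ and $v_{n}:=(\E\|x_{n}\|^{2p})^{1/(2p)}$, which is finite for each $n$. Apply \eqref{taylor} with $x=r_{n}x_{n}$ and $y=n^{b}d_{n+1}$, condition on $\mathcal{F}_{n}$, and use H\"older's inequality. This gives a constant $C_{0}$ such that
\[
v_{n+1}^{2p}\le r_{n}v_{n}^{2p}+C_{0}n^{-a}\left(v_{n}^{2p-1}\sigma_{n}+v_{n}^{2p-2}\sigma_{n}^{2}+\sigma_{n}^{2p}\right).
\]
Moreover, $(\sigma_{n+1}/\sigma_{n})^{2p}=1+p(2b+a)/n+O(n^{-2})$. In each of the two cases of the lemma, there are therefore $\varepsilon>0$ and $n_{0}$ such that
\[
r_{n}+\varepsilon n^{-a}\le(\sigma_{n+1}/\sigma_{n})^{2p}\qquad\text{for all }n\ge n_{0}.
\]
Let $A:=\max(1,\,3C_{0}/\varepsilon,\,v_{n_{0}}/\sigma_{n_{0}})$. If $n\ge n_{0}$ and $v_{n}\le A\sigma_{n}$, then
\[
v_{n+1}^{2p}\le(A\sigma_{n})^{2p}\left(r_{n}+\frac{3C_{0}}{A}n^{-a}\right)\le(A\sigma_{n+1})^{2p}.
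\]
By induction, $v_{n}\le A\sigma_{n}$ for all $n\ge n_{0}$. \qed

\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2011)]{MB}
Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Bercu et~al.(2009)]{BCF}
Bercu, B., C\'enac, P., and Fayolle, G. (2009). On the almost sure central limit theorem for vector martingales: convergence of moments and statistical applications. \emph{J. Appl. Probab.}, 46:151--169.

\bibitem[Cardot et~al.(2017)]{CCG}
Cardot, H., C\'enac, P., and Godichon-Baggioni, A. (2017). Online estimation of the geometric median in Hilbert spaces: nonasymptotic confidence balls. \emph{Ann. Statist.}, 45:591--614.

\bibitem[Chen et~al.(2020)]{CLTZ}
Chen, X., Lee, J.~D., Tong, X.~T., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.}, 48:251--273.

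\bibitem[Gahbiche and Pelletier(2000)]{GP}
Gahbiche, M. and Pelletier, M. (2000). On the estimation of the asymptotic covariance matrix for the averaged Robbins--Monro algorithm. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 331:255--260.

\bibitem[Godichon-Baggioni(2016)]{GB16}
Godichon-Baggioni, A. (2016). $L^{p}$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479.

\bibitem[Godichon-Baggioni(2017)]{GB17}
Godichon-Baggioni, A. (2017). Online estimation of the asymptotic variance for averaged stochastic gradient algorithms. arXiv:1702.00931.

\bibitem[Gordin(1969)]{Go}
Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176.

\bibitem[Jiang et~al.(2025)]{Ji}
Jiang, L., Roy, A., Balasubramanian, K., Davis, D., Drusvyatskiy, D., and Na, S. (2025). Online covariance estimation in nonsmooth stochastic approximation. arXiv:2502.05305.

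\bibitem[Kushner and Yin(2003)]{KY}
Kushner, H.~J. and Yin, G.~G. (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition.

\bibitem[Lamberton and Pag\`es(2002)]{LP}
Lamberton, D. and Pag\`es, G. (2002). Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli}, 8:367--405.

\bibitem[Pelletier(2000)]{Pe}
Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. \emph{SIAM J. Control Optim.}, 39:49--72.

\bibitem[Polyak and Juditsky(1992)]{PJ}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Robbins and Monro(1951)]{RM}
Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407.

\bibitem[Ruppert(1988)]{Ru}
Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.

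\bibitem[Wei et~al.(2026)]{We}
Wei, Z., Zhu, W., Lyu, J., and Wu, W.~B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.

\bibitem[Zhu et~al.(2023)]{ZCW}
Zhu, W., Chen, X., and Wu, W.~B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{J. Amer. Statist. Assoc.}, 118:393--404.

\end{thebibliography}

\end{document}
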